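# A necessary and sufficient condition on resampling designs for the Central Limit Theorem for empirical losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resampling design turns a model fitting procedure into an estimator of its mean prediction error. For a fixed learning set size, Fuchs and Krautenbacher gave a sufficient condition on the design for this estimator to be asymptotically normal, and they asked for a necessary one. We determine exactly which sequences of test-complete designs yield a Central Limit Theorem for all non-degenerate losses. The learning set size may depend on the sample size in any way, and no stability is required of the fitting procedure. The criterion is that two explicit combinatorial indices tend to zero. One measures the weight of the most frequently used observations, and the other measures whether similar learning sets tend to differ in the same places.

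For a fixed learning set size, we also describe the limit laws under arbitrary designs and show that the criterion is necessary for each single bounded non-degenerate loss. For growing learning sets, an example shows that the overlap counts, which determine the variance, do not determine normality.

*Mathematics Subject Classification.* 60F05, 62G09, 62G20.

*Key words and phrases.* Incomplete U-statistic, resampling design, cross-validation, limit theorem.

## 1. Introduction

The subject of this paper is the limit distribution of resampling estimators of the prediction error. A design prescribes K learning sets of size g in a sample of size n. A model is fitted on each of them, and its losses on the remaining observations are averaged. The design is chosen before the data are seen, so it is natural to ask which choices guarantee a normal limit.

Fuchs and Krautenbacher [9, Theorem 5] treat fixed g. They obtain a Central Limit Theorem when the variance agrees to first order with that of the leave-p-out estimator, and their Lemma 7 gives a condition on the design which ensures this. For g ≥ 2, that condition forces K/n → ∞. They leave open whether there is a necessary criterion on the design.

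The estimator is an incomplete U-statistic. For fixed degree, Brown and Kildea [5] and Janson [13] studied balanced and random designs, and further sufficient conditions follow from the dependency bounds of Barbour, Karoński and Ruciński [2]. For growing degree, Peng, Coleman and Mentch [17] treat complete and randomly sampled designs. Miglioli and Awan [15] give Berry–Esseen bounds for deterministic designs in terms of the largest replication number. For degree k and constant replication number r, their general bound vanishes when k⁵r³ = o(n). These two papers admit kernels that are more degenerate than ours, but their conditions on the design are only sufficient.

A second line of work concerns learning sets that contain a positive fraction of the sample. Bayle et al. [3], Austern and Zhou [1] and Fava [7] prove limit theorems for cross-validation under stability or locality conditions. O'Connell and Speiser [16] treat exchangeable random designs, again under conditions on the fitted model. The closest exact characterization known to us is that of Bhattacharya et al. [4], who find all limit laws of quadratic forms with 0–1 coefficients. From them we take the idea of separating the vertices of high degree, which leads to normal variance mixtures.

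We now describe our results. Let π₁ ≥ π₂ ≥ … be the fractions of learning sets that contain the individual observations, and let b = g⁻¹∑πᵢ². Put

$$
\rho=\frac{\pi_1^2+\dots+\pi_g^2}{\pi_1^2+\dots+\pi_n^2},\qquad
\kappa=\sum_{j=1}^n\Bigg(\frac1{bK^2}\sum_{\substack{S\ne T\\ |S\cap T|>g/2}}\frac{\mathbf 1\{j\in S\triangle T\}}{\sqrt{|S\triangle T|}}\Bigg)^2,
$$

where S and T run through the learning sets. Our main result, Theorem 1, states that **the Central Limit Theorem holds for all non-degenerate losses if and only if ρ + κ → 0**. No assumption is made on g, on K or on the balance of the design.

An equireplicate design meets the criterion exactly when g/n → 0. Monte Carlo cross-validation meets it exactly when, in addition, K → ∞, however slowly. Ordinary cross-validation never meets it, so further assumptions on the fitting procedure are unavoidable there.

For fixed g, the criterion reduces to π₁²/∑πᵢ² → 0. Theorem 2 identifies the limit laws when this fails, and it shows that then no bounded non-degenerate loss obeys the Central Limit Theorem. For growing g, the index κ is indispensable. Theorem 3 exhibits two designs with the same variance for every loss, only one of which meets the criterion. As in [9, Theorem 5], all designs are test-complete, and degenerate kernels are outside our scope.

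Section 2 fixes the set-up, and Section 3 collects properties of the two indices. Section 4 derives a normal approximation conditional on the most frequently used observations. Section 5 contains the limit theorems and a test, and Section 6 illustrates the criterion on particular designs.

## 2. The set-up

**2.1. The loss estimator.** Let $Z_1,\dots,Z_n$ be independent with common law P, and let $1\le g<n$. A *kernel* $\Gamma(S;a)$ is a square-integrable function of a learning sample $Z_S=(Z_i)_{i\in S}$, $|S|=g$, and a test observation $Z_a$, $a\notin S$. It is symmetric in the learning observations. Typically, it is the loss of a fitted model or the difference of two such losses. We write $\Theta=\mathbb E\Gamma$.

A *design* is a probability vector $(w_S)$ on the g-subsets of $[n]=\{1,\dots,n\}$. A test-complete design with K learning sets in the sense of [9] gives weight 1/K to each of them. Define

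$$
\widehat\Theta=\sum_S\frac{w_S}{n-g}\sum_{a\notin S}\Gamma(S;a),\qquad \sigma^2=\mathbb V(\widehat\Theta),\qquad W=\frac{\widehat\Theta-\Theta}{\sigma}.
$$

The design, the kernel, P and g may all depend on n, and we usually suppress this index. The inclusion frequencies and the mean relative overlap are

$$
\pi_i=\sum_{S\ni i}w_S,\qquad b=\frac1g\sum_i\pi_i^2=\sum_{S,T}w_Sw_T\frac{|S\cap T|}{g}.
$$

Since $\sum\pi_i=g$, we have $b\ge g/n$. Relabelling does not change the law of W, so we assume $\pi_1\ge\dots\ge\pi_n$. The total test weight of observation i is $\nu_i=(1-\pi_i)/(n-g)$, and $\sum\nu_i=1$.

**2.2. Decomposition of the kernel.** We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\mathbb E_B=\mathbb E(\,\cdot\mid Z_B)$. The letter C denotes absolute constants.

The Hoeffding decomposition $\psi=\sum_A[\psi]_A$ is orthogonal, and $\mathbb E_B\psi=\sum_{A\subset B}[\psi]_A$. If ψ and ψ′ are functions of $Z_U$ and $Z_{U'}$, then

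$$
\operatorname{Cov}(\psi,\psi')=\operatorname{Cov}(\mathbb E_{U\cap U'}\psi,\ \mathbb E_{U\cap U'}\psi'). \tag{1}
$$

If ψ is symmetric in the variables $Z_U$, and if $B\subset U$ and $B'\cap U=\emptyset$, then

$$
\|\mathbb E_{B\cup B'}\psi-\mathbb E_{B'}\psi\|^2\le\frac{|B|}{|U|}\,\|\psi\|^2. \tag{2}
$$

This is Hoeffding's inequality [12, (5.19)], applied to $\mathbb E_{U\cup B'}\psi$ conditionally on $Z_{B'}$.

We split the kernel into orthogonal parts,

$$
\Gamma(S;a)=\Theta+h(S)+v(Z_a)+r(S;a),
$$

where $h(S)=\mathbb E_S\Gamma-\Theta$ and $v(Z_a)=\mathbb E_{\{a\}}\Gamma-\Theta$. For $i\in S$, put $u(Z_i)=\mathbb E_{\{i\}}h(S)$. By (1) and (2), every $B\subset[n]$ satisfies

$$
|\operatorname{Cov}(\mathbb E_Bh(S),\mathbb E_Bh(T))|\le\frac{|S\cap T\cap B|}{g}\|h\|^2. \tag{3}
$$

The leading part of the estimator is

$$
F=\sum_Sw_Sh(S)+\frac1n\sum_iv(Z_i). \tag{4}
$$

**Lemma 1.** *We have $\|F\|\le\sqrt b\,\|h\|+\|v\|/\sqrt n$. If $g\le n/2$, then*

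$$
\|\widehat\Theta-\Theta-F\|\le C\sqrt{b/n}\,(\|v\|+\|r\|).
$$

*Proof.* The first bound follows from (3). The contribution of v to the remainder is $\sum(\nu_i-1/n)v(Z_i)$. Since $\nu_i-1/n=(g/n-\pi_i)/(n-g)$, its variance is at most $gb\|v\|^2/(n-g)^2\le2b\|v\|^2/n$.

The Hoeffding decomposition of r has the form $r(S;a)=\sum_{\emptyset\ne A\subset S}r_{|A|}(Z_A;Z_a)$, with $\|r\|^2=\sum_k\binom gk\|r_k\|^2$. Let $|S\cap T|=c$. A term $(A,a)$ belonging to S is orthogonal to a term $(A',a')$ belonging to T unless $A\cup\{a\}=A'\cup\{a'\}$. For $|A|=k$, there are at most $n\binom ck$ such coincidences with $a=a'$, and $(g-c)^2\binom c{k-1}$ with $a\ne a'$.

Now $\binom ck\le\frac cg\binom gk$ and $(g-c)\binom c{k-1}\le\binom gk$. Hence

$$
\operatorname{Cov}\Big(\sum_{a\notin S}r(S;a),\sum_{a'\notin T}r(T;a')\Big)\le\Big(\frac{nc}g+g\Big)\|r\|^2 .
$$

The contribution of r therefore has variance at most $(nb+g)\|r\|^2/(n-g)^2\le8b\|r\|^2/n$. □

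**2.3. Two classes of kernels.** Degenerate kernels can have non-normal limits even under the complete design, so some restriction is needed. We use one class that does not refer to the design and a larger one that does.

**Definition 1.** A sequence of kernels with $\mathbb V(\Gamma)>0$ is *non-degenerate* if $h^2/\|h\|^2$ and $v^2/\mathbb V(\Gamma)$ are uniformly integrable in n (with 0/0 = 0) and, for some $c_0>0$,

$$
g\|u\|^2\ge c_0\|h\|^2,\qquad \|gu+v\|^2\ge c_0\mathbb V(\Gamma).
$$

A sequence of kernels is *regular* for a sequence of designs if $\sigma>0$, the variables $(bh^2+v^2/n)/\sigma^2$ are uniformly integrable, and $\|r\|^2=O(n\sigma^2)$.

In the notation of [9], $\|u\|^2=\tau_1^{(1)}$ and $\|gu+v\|^2=(g+1)^2\sigma_1^2$. A fixed kernel is non-degenerate whenever these two numbers are positive. Neither class requires the higher-order Hoeffding components of $\widehat\Theta$ to be negligible.

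**Lemma 2.** *A non-degenerate sequence is regular for every sequence of designs.*

*Proof.* The first-order components of $\widehat\Theta$ are $\pi_iu(Z_i)+\nu_iv(Z_i)$. Thus

$$
\sigma^2\ge\sum_i\|\pi_iu+\nu_iv\|^2\ge\frac{\|gu+v\|^2}{n}. \tag{5}
$$

Hence $\mathbb V(\Gamma)=O(n\sigma^2)$, which gives the conditions on v and r. For h, it suffices to show that $\sqrt{gb}\,\|u\|=O(\sigma)$.

If $g\le n/2$, then $\sum\nu_i^2\le2/n$, and (5) gives $\sqrt{gb}\,\|u\|\le\sigma+\sqrt{2/n}\,\|v\|$. If $g>n/2$, then $\sqrt{gb}\,\|u\|\le\sqrt{2/n}\,(\|gu+v\|+\|v\|)$. Both bounds are $O(\sigma)$. □

## 3. The two indices and their properties

**3.1. Definition.** Call the elements of $H=\{1,\dots,g\}$ *hubs*. Call an ordered pair of learning sets *close*, written $S\sim T$, if $|S\cap T|>g/2$. For $D\subset[n]$, let $\iota_D=\mathbf 1_D/\sqrt{|D|}\in\mathbb R^n$, with $\iota_\emptyset=0$. For vectors, $|\cdot|$ is the Euclidean norm.

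**Definition 2.** The indices of a design are

$$
\rho=\frac1{gb}\sum_{i\in H}\pi_i^2,\qquad \kappa=|x|^2,\quad\text{where}\quad x=\frac1b\sum_{S\sim T}w_Sw_T\,\iota_{S\triangle T}.
$$

**3.2. Elementary inequalities.** Put $\alpha_S=|S\cap H|/g$. Call S *light* if $\alpha_S\le1/4$, and *heavy* otherwise. Let $\omega=g^{-1}\sum_{i\in H}\pi_i$, so that $\pi_i\le\omega$ for $i\notin H$. The *weight* of a pair $(S,T)$ is $w_Sw_T$.

**Lemma 3.**

(a) *$g/n\le b\le\omega\le\sqrt{\rho b}\le\rho$.*

(b) *$\sum_Sw_S\alpha_S=\omega$ and $\sum_{S,T}w_Sw_T\frac{|S\cap T|}{gb}\,\alpha_S\le\rho$.*

(c) *The close pairs have total weight at most $2b$. Those with a heavy member have total weight at most $16\rho b$.*

(d) *For every nonempty $J\subset[n]$, we have $\sum_{j\in J}x_j^2\le8\omega\max_{j\in J}\pi_j/b$.*

*Proof.* For every S,

$$
\sum_Tw_T|S\cap T|=\sum_{i\in S}\pi_i\le g\omega. \tag{6}
$$

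Averaging over S gives $b\le\omega$, and the Cauchy–Schwarz inequality gives $\omega^2\le\rho b$. These imply (a). The identity in (b) follows by exchanging the sums. Together with (6), it bounds the double sum by $\omega^2/b\le\rho$.

For (c), use $\mathbf 1\{S\sim T\}\le2|S\cap T|/g$ and $\mathbf 1\{S\text{ heavy}\}\le4\alpha_S$.

By (6), the close pairs with $j\in S\triangle T$ have total weight at most $4\omega\pi_j$. The Cauchy–Schwarz inequality then gives

$$
x_j^2\le\frac{4\omega\pi_j}{b}\cdot\frac1b\sum_{S\sim T}w_Sw_T\,\iota_{S\triangle T}(j)^2 .
$$

Summing over $j\in J$ and using (c) proves (d). □

In particular,

$$
\rho\le\pi_1^2/b\le g\rho,\qquad\kappa\le8\pi_1^2/b. \tag{7}
$$

## 4. Normal approximation conditional on the hubs

**4.1. Sums without frequently used observations.** Sums in which each observation enters few terms were studied by Gavinsky et al. [10] under the name of read-k families. We need a normal approximation for such sums that does not deteriorate with the number of arguments of a term.

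Like Janson [14] in the m-dependent case, we control the quadratic variation of the Doob martingale. Inequality (8) below is the bounded case of a classical inequality for BMO martingales. Step 3 is a standard stopping argument from martingale limit theory [11].

**Lemma 4.** *For e in a finite set, let $a_e\ge0$, and let $\phi_e$ be a symmetric function of $Z_{U_e}$, where $U_e\ne\emptyset$ and $|\phi_e|\le1$. Suppose that*

$$
\max_i\sum_{e:\,i\in U_e}a_e\le\lambda,\qquad
\sum_i\Big(\sum_{e:\,i\in U_e}\frac{a_e}{\sqrt{|U_e|}}\Big)^2\le\beta .
$$

*Then $G=\sum_ea_e(\phi_e-\mathbb E\phi_e)$ has variance $s^2\le\beta$, and for real t,*

$$
\big|\mathbb Ee^{\mathrm itG}-e^{-t^2s^2/2}\big|\le C\lambda\big(t^2\sqrt\beta+|t|^3\beta\big).
$$

*Proof.* The second hypothesis says that

$$
\sum_{e,e'}a_ea_{e'}\frac{|U_e\cap U_{e'}|}{\sqrt{|U_e||U_{e'}|}}\le\beta .
$$

So $s^2\le\beta$ by (1) and (2).

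Reveal the observations in an order to be chosen, number them $1,\dots,m$ accordingly, and let $(\mathcal F_i)$ be the resulting filtration. The martingale differences $d_{e,i}$ of $\phi_e$ are functions of $Z_{U_e}$ and vanish for $i\notin U_e$. Those of G are $\Delta_i=\sum_ea_ed_{e,i}$, and $|\Delta_i|\le2\lambda$. Put

$$
q_{ee'}=\sum_id_{e,i}d_{e',i},\qquad q_e=\sum_{e'}a_{e'}q_{ee'}=\sum_{i\in U_e}d_{e,i}\Delta_i,\qquad Q=\sum_i\Delta_i^2=\sum_{e,e'}a_ea_{e'}q_{ee'}.
$$

*Step 1: covariations.* For every square-integrable martingale L with $L_0=0$,

$$
\Big\|\sum_id_{e,i}(L_i-L_{i-1})\Big\|\le4\|L_m\|. \tag{8}
$$

Indeed, with $\Phi_i=\mathbb E(\phi_e\mid\mathcal F_i)$, the sum equals

$$
\Phi_mL_m-\sum_i\Phi_{i-1}(L_i-L_{i-1})-\sum_iL_{i-1}d_{e,i}.
$$

Each of the first two terms has norm at most $\|L_m\|$. Let $L_j^*=\max_{k\le j}L_k^2$. Since $\mathbb E(\sum_{i>j}d_{e,i}^2\mid\mathcal F_j)\le1$, the squared norm of the third term is at most

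$$
\mathbb E\sum_j(L_j^*-L_{j-1}^*)\sum_{i>j}d_{e,i}^2\le\mathbb EL_m^*\le4\|L_m\|^2
$$

by Doob's inequality. This proves (8).

By (8), we have $\|q_e\|^2\le16\sum_{i\in U_e}\mathbb E\Delta_i^2$ and $\|q_{ee'}\|^2\le16\sum_{i\in U_e\cap U_{e'}}\mathbb Ed_{e',i}^2$. By symmetry, the average of $\mathbb Ed_{e',i}^2$ over all orders is the same for every observation in $U_{e'}$, so it is at most $1/|U_{e'}|$. Since $q_{ee'}=q_{e'e}$, the average of $\|q_{ee'}\|^2$ is at most $16|U_e\cap U_{e'}|/\max(|U_e|,|U_{e'}|)$. We can therefore fix an order for which

$$
\sum_ea_e\|q_e\|^2\le16\lambda\beta,\qquad\sum_{e,e'}a_ea_{e'}\|q_{ee'}\|^2\le16\beta. \tag{9}
$$

*Step 2: the variance of Q.* Fix $A\ne\emptyset$ and write

$$
\mathbf 1\{A\subset U_e\cup U_{e'}\}=\mathbf 1\{A\subset U_e\}+\mathbf 1\{A\subset U_{e'}\}+\epsilon_{ee'} .
$$

We claim that $\sum a_ea_{e'}|\epsilon_{ee'}|\le3\lambda^2$. Fix $j\in A$. If $\epsilon_{ee'}=-1$, both sets contain j, so these pairs contribute at most $\lambda^2$. If $\epsilon_{ee'}=1$, one of the sets contains j but not all of A, and the other must contain the first element of A that it misses. These pairs contribute at most $2\lambda^2$, which proves the claim.

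The component $[q_{ee'}]_A$ vanishes unless $A\subset U_e\cup U_{e'}$. Hence

$$
[Q]_A=2\sum_{e:\,A\subset U_e}a_e[q_e]_A+\sum_{e,e'}a_ea_{e'}\epsilon_{ee'}[q_{ee'}]_A .
$$

The Cauchy–Schwarz inequality gives

$$
\|[Q]_A\|^2\le8\lambda\sum_ea_e\|[q_e]_A\|^2+6\lambda^2\sum_{e,e'}a_ea_{e'}\|[q_{ee'}]_A\|^2 .
$$

Summing over A and using (9), we obtain $\mathbb V(Q)\le224\lambda^2\beta$.

*Step 3: the characteristic function.* Put $\eta_i=\mathbb E(\Delta_i^2\mid\mathcal F_{i-1})$, $\Sigma_k=\sum_{i\le k}\eta_i$ and $G_k=\sum_{i\le k}\Delta_i$. We have $\mathbb EQ=s^2$ and $\|Q-\Sigma_m\|^2\le\sum\mathbb E\Delta_i^4\le4\lambda^2\beta$. Thus $\|\Sigma_m-s^2\|\le C\lambda\sqrt\beta$.

Since Σ is predictable, $\tau=\max\{k:\Sigma_k\le s^2\}$ is a stopping time. Moreover,

$$
0\le s^2-\Sigma_\tau\le\min(4\lambda^2,s^2)+|\Sigma_m-s^2|.
$$

It follows that $\mathbb E(G-G_\tau)^2=\mathbb E(s^2-\Sigma_\tau)\le C\lambda\sqrt\beta$.

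Let $\Psi_k=\exp(\mathrm itG_k-t^2(s^2-\Sigma_k)/2)$. Both $\mathbb Ee^{\mathrm itG}$ and $\mathbb E\Psi_\tau$ are within $Ct^2\lambda\sqrt\beta$ of $\mathbb Ee^{\mathrm itG_\tau}$. For the first, we use Taylor's formula and $\mathbb E(G-G_\tau\mid\mathcal F_\tau)=0$. On the $\mathcal F_{k-1}$-measurable event $\{k\le\tau\}$,

$$
|\mathbb E(\Psi_k-\Psi_{k-1}\mid\mathcal F_{k-1})|\le\big|\mathbb E(e^{\mathrm it\Delta_k}\mid\mathcal F_{k-1})-e^{-t^2\eta_k/2}\big|\le C|t|^3\lambda\eta_k,
$$

because the two laws being compared have the same first two moments. Summing gives $|\mathbb E\Psi_\tau-\Psi_0|\le C|t|^3\lambda\beta$. Since $\Psi_0=e^{-t^2s^2/2}$, the lemma follows. □

**4.2. The conditional variance.** The next statement separates the roles of the two indices. If ρ is small, F is close to a normal variance mixture. If κ is also small, the mixing variance is nearly constant.

**Lemma 5.** *Let F be as in (4), with centred h and v such that $|h|\le b^{-1/2}$ and $|v|\le n^{1/2}$. Put*

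$$
F^\circ=\sum_{S\text{ light}}w_Sh(S)+\frac1n\sum_{i\notin H}v(Z_i),\qquad V=\mathbb V(F^\circ\mid Z_H).
$$

*Then $0\le V\le5$, and*

$$
\big|\mathbb Ee^{\mathrm itF}-\mathbb Ee^{-t^2V/2}\big|\le C(|t|+|t|^3)\sqrt\rho, \tag{10}
$$

$$
\|V-\mathbb V(F)\|_1\le C\sqrt{\rho+\kappa}. \tag{11}
$$

*Proof.* Let $G=F^\circ-\mathbb E_HF^\circ$. Then

$$
F-G=\sum_{S\text{ heavy}}w_Sh(S)+\frac1n\sum_{i\in H}v(Z_i)+\sum_{S\text{ light}}w_S\mathbb E_Hh(S).
$$

By (3) and Lemma 3, the squared norms of these sums are at most $4\rho$, $g/n\le\rho$ and ρ. Thus $\|F-G\|\le4\sqrt\rho$.

Conditionally on $Z_H$, apply Lemma 4 to G. The sets $U_e$ are the sets $S\setminus H$ for light S, with coefficients $w_S/\sqrt b$, and the singletons outside H, with coefficients $n^{-1/2}$. We may take $\lambda=2\sqrt\rho$ and $\beta=5$, because

$$
\frac\omega{\sqrt b}+\frac1{\sqrt n}\le2\sqrt\rho,\qquad\sum_i\Big(\frac{\pi_i}{\sqrt{3gb/4}}+\frac1{\sqrt n}\Big)^2\le\frac83+2 .
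$$

This proves $V\le5$ and (10). Since $\mathbb EV=\|G\|^2$, we also have $|\mathbb EV-\mathbb V(F)|\le C\sqrt\rho$.

For (11), it now suffices to show that V is within $C\sqrt{\rho+\kappa}$ of some constant in $L^1$. With $c_{ST}=\operatorname{Cov}(h(S),h(T)\mid Z_H)$, we have

$$
V=\sum_{S,T\text{ light}}w_Sw_Tc_{ST}+\frac2n\sum_{S\text{ light}}w_S\sum_{i\in S\setminus H}\operatorname{Cov}(h(S),v(Z_i)\mid Z_H)+\text{const}. \tag{12}
$$

*Step 1: interaction with the hubs.* Let S be light, and let $J\subset S\setminus H$ with $|J|\le\max(1,g/2)$. Write

$$
\mathbb E_{H\cup J}h(S)-\mathbb E_Hh(S)=\mathbb E_Jh(S)+R_{S,J}.
$$

We claim that

$$
\|\mathbb E_Jh(S)\|^2\le\frac{|J|}{gb},\qquad\|R_{S,J}\|^2\le C\alpha_S\frac{|J|}{gb}. \tag{13}
$$

The first bound is (2). The term $R_{S,J}$ is the sum of the components $[h(S)]_A$ over the sets $A\subset J\cup(H\cap S)$ that meet both J and H. It vanishes if J or $H\cap S$ is empty. Otherwise $g\ge4$ and $|J|+|H\cap S|\le3g/4$. Among the k-subsets of S, these sets A then make up a fraction of at most

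$$
|J|\,|H\cap S|\,\frac{k(k-1)}{g(g-1)}\Big(\frac34\Big)^{k-2}\le C\alpha_S\frac{|J|}g .
$$

Components of equal order have equal norm, and $\|h\|^2\le1/b$. This proves (13).

*Step 2: the mixed terms.* By (13) with $J=\{i\}$, each covariance in the second sum of (12) is within $C\sqrt{n\alpha_S/(gb)}$ of $\mathbb E(uv)$ in $L^1$. By Lemma 3(a) and (b), that whole term is within $C\sqrt{g\omega/(nb)}\le C\sqrt\rho$ of a constant.

*Step 3: pairs that are not close.* Put $J=(S\cap T)\setminus H$. Applying (1) conditionally on $Z_H$ gives

$$
c_{ST}=\mathbb E_H\big[(\mathbb E_Jh(S)+R_{S,J})(\mathbb E_Jh(T)+R_{T,J})\big].
$$

By (13), $c_{ST}$ differs in $L^1$ from the constant $\|\mathbb E_Jh(S)\|^2$ by at most

$$
C\,\frac{|S\cap T|}{gb}\big(\sqrt{\alpha_S}+\sqrt{\alpha_T}\big). \tag{14}
$$

*Step 4: close pairs.* Put $D=S\triangle T$ and $\psi_{ST}=h(S)h(T)$. This function is bounded by $1/b$, and it is symmetric within each of $S\cap T$, $S\setminus T$ and $T\setminus S$. By (2),

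$$
\|\mathbb E_H\psi_{ST}-\mathbb E_{H\cap D}\psi_{ST}\|\le\frac{\sqrt{2\alpha_S}}b,\qquad\|\mathbb E_Hh(S)\,\mathbb E_Hh(T)\|_1\le\frac{\sqrt{\alpha_S\alpha_T}}b .
$$

Since $|S\cap T|>g/2$, the $L^1$ distance between $c_{ST}$ and $\mathbb E_{H\cap D}\psi_{ST}$ is again bounded by (14).

By Lemma 3(b) and Jensen's inequality, the errors (14), weighted by $w_Sw_T$, sum to at most $C\sqrt\rho$. It remains to bound the variance of

$$
\sum_{\substack{S\sim T\\ S,T\text{ light}}}w_Sw_T\,\mathbb E_{H\cap(S\triangle T)}\psi_{ST}. \tag{15}
$$

Terms with $S=T$ are constant. For $S\ne T$ and $B\subset D$, apply (2) first to $S\setminus T$ and then to $T\setminus S$. Both sets have size $|D|/2$, so $\mathbb V(\mathbb E_B\psi_{ST})\le2|B|/(b^2|D|)$.

By (1), two of the conditional expectations in (15), with symmetric differences D and D′, therefore have covariance at most $2b^{-2}\langle\iota_D,\iota_{D'}\rangle$. These scalar products are non-negative, so the variance of (15) is at most 2κ. This proves (11). □

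## 5. The Central Limit Theorem, its converse and a hypothesis test

**5.1. Arbitrary learning set sizes.**

**Theorem 1.** *For each n, let a design with learning set size $1\le g_n<n$ be given. The following are equivalent.*

1. *$\rho_n+\kappa_n\to0$.*
2. *$W_n\to\mathcal N(0,1)$ in distribution for every sequence of kernels that is regular for these designs.*
3. *The same holds for every non-degenerate sequence of kernels.*
4. *The same holds for every non-degenerate sequence of differences of two misclassification losses.*

*Proof.* Lemma 2 shows that 2 implies 3, and 3 clearly implies 4.

*1 implies 2.* By Lemma 3(a), $g/n\le b\to0$. Lemma 1 and regularity give $\|W-F/\sigma\|\to0$.

Fix $\varepsilon>0$. Truncate h at $\Lambda\sigma/\sqrt b$ and v at $\Lambda\sigma\sqrt n$, and recentre both. Let $\widetilde F$ be (4) for the resulting functions. By uniform integrability and Lemma 1, we can choose Λ independently of n so that $\|F-\widetilde F\|\le\varepsilon\sigma$.

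Lemma 5 applies to $\widetilde F/(2\Lambda\sigma)$. For every t, it gives

$$
\mathbb Ee^{\mathrm it\widetilde F/\sigma}-\exp\big(-t^2\|\widetilde F\|^2/(2\sigma^2)\big)\to0 .
$$

Since $\limsup\|W-\widetilde F/\sigma\|\le\varepsilon$ and $\|W\|=1$, letting $\varepsilon\to0$ proves 2.

*4 implies 1.* Fix $\delta\in(0,1/2]$ and numbers $\theta=\theta_n\in(0,1)$. Let the predictors be uniform on the unit square, and let every response be 0. Thresholding the two coordinates gives independent marks $\xi_i\in\{0,1\}$ and $\zeta_i\in\{-1,1\}$ with $\mathbb E\xi_i=\delta/g$ and $\mathbb E\zeta_i=\theta$. Put $\chi(A)=\prod_{i\in A}\zeta_i$ and

$$
\Gamma'(S;a)=\max_{i\in S}\xi_i,\qquad\Gamma''(S;a)=\max_{i\in S}\xi_i-\frac{1+\chi(S)}2 .
$$

Each kernel is the difference of the misclassification losses of two classifiers that ignore the test predictor. For both, $v=r=0$.

For Γ′, we have $u=(1-\delta/g)^{g-1}(\xi-\delta/g)$. Hence

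$$
g\|u\|^2\ge\delta(1-\delta)^2,\qquad\|h\|^2\le\delta. \tag{16}
$$

By independence of the marks, the first bound also holds for Γ″. Both kernels are bounded, so both sequences are non-degenerate.

*Step 1: ρ → 0.* Use Γ′ and put $Y=\mathbb E_HW$. Since $\sigma^2\le b\delta$, (16) gives

$$
\|Y\|^2\ge\sigma^{-2}\sum_{i\in H}\pi_i^2\|u\|^2\ge(1-\delta)^2\rho .
$$

Let Ω be the event that $\xi_i=1$ for some hub i, so that $\mathbb P(\Omega)\le\delta$. The variable Y is centred and is constant off Ω. Therefore

$$
\mathbb E(Y^2\mathbf 1_{\Omega^c})=\frac{(\mathbb E\,Y\mathbf 1_\Omega)^2}{\mathbb P(\Omega^c)}\le\frac\delta{1-\delta}\,\mathbb E(Y^2\mathbf 1_\Omega).
$$

Together with Jensen's inequality, this gives, for every $z>0$,

$$
(1-\delta)^3\rho\le\mathbb E(W^2\mathbf 1_\Omega)\le z\delta+\mathbb E(W^2-z)_+ .
$$

Let N be standard normal. By statement 4,

$$
\mathbb E(W^2-z)_+=1-\mathbb E\min(W^2,z)\to\mathbb E(N^2-z)_+\le\frac3{4z}.
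$$

Taking $z=\delta^{-1/2}$ yields $\limsup\rho\le2\sqrt\delta/(1-\delta)^3$. Since δ is arbitrary, ρ → 0.

*Step 2: reduction of κ to one scale.* For $m\ge1$, let $\mathcal C_m$ be the set of close pairs of light sets with $2^m\le|S\triangle T|<2^{m+1}$. Put

$$
\mu_m=\frac1b\sum_{\mathcal C_m}w_Sw_T,\qquad y_m=\frac1b\sum_{\mathcal C_m}w_Sw_T\,\mathbf 1_H\iota_{S\triangle T},\qquad y=\sum_my_m,
$$

where multiplication by $\mathbf 1_H$ deletes the coordinates outside H. By Lemma 3(c) and (d),

$$
\sum_m\mu_m\le2,\qquad|y_m|\le\mu_m,\qquad|x-y|\le\sqrt{8\rho}+16\rho .
$$

Fix an integer $k\ge1$. Since $\langle\iota_D,\iota_{D'}\rangle\le\sqrt{|D|/|D'|}$, we have $\langle y_m,y_{m'}\rangle\le2^{-k/2}\mu_m\mu_{m'}$ whenever $|m-m'|>k$. Thus

$$
|y|^2\le2(2k+1)\max_m|y_m|+4\cdot2^{-k/2}.
$$

As k is arbitrary, it remains to show that $\max_m|y_m|\to0$.

*Step 3: the parity kernel detects this scale.* Let $m=m_n$ maximize $|y_m|$. Use Γ″ with $\delta=1/2$ and $\theta=\exp(-2^{-m})$. Lemma 5 applies to $F=(\widehat\Theta-\Theta)/(2\sqrt b)$, whose variance is bounded.

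Along any subsequence with $\mathbb V(F)\to s^2$, statement 4, Step 1 and (10) give $\mathbb Ee^{-t^2V/2}\to e^{-t^2s^2/2}$ for all t. By the continuity theorem for Laplace transforms, $V\to s^2$ in probability. Since $V\le5$, we conclude that $\mathbb V(V)\to0$ along the whole sequence.

The two families of marks are independent. Hence V is the sum of a function of $\xi_H$ and the independent variable $V^\chi/16$, where

$$
V^\chi=\frac1b\,\mathbb V\Big(\sum_{S\text{ light}}w_S\chi(S)\,\Big|\,Z_H\Big)
=\frac1b\sum_{S,T\text{ light}}w_Sw_T\big(1-\theta^{2|(S\cap T)\setminus H|}\big)\,\mathbb E_H\chi(S\triangle T).
$$

So $\mathbb V(V^\chi)\to0$. All coefficients in this sum are non-negative, and so are the covariances

$$
\operatorname{Cov}(\mathbb E_H\chi(D),\mathbb E_H\chi(D'))=\theta^{|D|+|D'|}\big(\theta^{-2|D\cap D'\cap H|}-1\big). \tag{17}
$$

We may therefore bound $\mathbb V(V^\chi)$ from below by keeping only the pairs in $\mathcal C_m$.

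For such a pair, $|(S\cap T)\setminus H|\ge g/4$ and $2^m\le|S\triangle T|<g$. Hence $1-\theta^{2|(S\cap T)\setminus H|}\ge1-e^{-1/2}$. For two such pairs, (17) is at least

$$
2e^{-4}\,2^{-m}|D\cap D'\cap H|\ge2e^{-4}\langle\mathbf 1_H\iota_D,\mathbf 1_H\iota_{D'}\rangle .
$$

Thus $\mathbb V(V^\chi)\ge2e^{-4}(1-e^{-1/2})^2|y_m|^2$. It follows that $|y_m|\to0$, and hence κ → 0. □

**Remark 1.** Lemmas 1 and 5 also give a finite-sample bound. Suppose that $g\le n/2$, and that $\sqrt b\,|h|$, $|v|/\sqrt n$ and $\|r\|/\sqrt n$ are all at most $\Lambda\sigma$, where $\Lambda\ge1$. Then

$$
\big|\mathbb Ee^{\mathrm itW}-e^{-t^2/2}\big|\le C\Lambda^3(|t|+|t|^3)\sqrt{\rho+\kappa}.
$$

The exponent 1/2 cannot be raised. For K disjoint learning sets, $\rho=1/K$ and $\kappa=0$. The kernel Γ′ with δ = 1/4 then makes W a standardized skewed binomial variable, whose error is of order $K^{-1/2}$.

**5.2. A fixed kernel.** In the setting of [9], where g, P and Γ do not depend on n, necessity holds for each bounded loss separately. Write $h(S)=\sum_{\emptyset\ne A\subset S}h_{|A|}(Z_A)$ for the Hoeffding decomposition, and put $\pi_A=\sum_{S\supset A}w_S$. Below, A ranges over the subsets of ℕ with $1\le|A|\le g$.

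**Theorem 2.** *Fix g, P and Γ with $\|u\|>0$ and $\|gu+v\|>0$, and let any sequence of designs be given.*

(a) *Every subsequence has a further subsequence along which all limits $a_A=\lim\pi_A/\sigma$ exist. Along it,*

$$
W\to M+\sqrt{1-\mathbb V(M)}\;N\quad\text{in distribution},\qquad M=\sum_Aa_Ah_{|A|}(Z_A).
$$

*The series converges in $L^2$, and N is standard normal and independent of M.*

(b) *If h is bounded, in particular if the loss is bounded, the following are equivalent:*

- (i) *$\pi_1^2/\sum_i\pi_i^2\to0$;*
- (ii) *$W\to\mathcal N(0,1)$;*
- (iii) *$(\widehat\Theta-m_n)/s_n\to\mathcal N(0,1)$ for some constants $m_n$ and $s_n>0$.*

*The implication from (i) to (ii) holds without boundedness.*

*Proof.* (a) By Lemmas 1 and 2, $\sigma^2$ is of exact order b, and $\|W-F/\sigma\|\to0$. We also have

$$
\pi_l\le\sqrt{gb/l},\qquad\sum_{A\ni i}\pi_A=2^{g-1}\pi_i,\qquad\sum_A\pi_A^2\|h_{|A|}\|^2\le b\|h\|^2. \tag{18}
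$$

A diagonal argument gives the subsequence, and Fatou's lemma gives convergence of the series.

Fix m, and put $F_m=\mathbb E_{[n]\setminus[m]}F$. Then

$$
F-F_m=\sum_{A\cap[m]\ne\emptyset}\pi_Ah_{|A|}(Z_A)+\frac1n\sum_{i\le m}v(Z_i).
$$

The last sum is $o(\sigma)$ in $L^2$. By (18), the sets A that meet $[m]$ and are not contained in $[l]$ satisfy

$$
\sum\pi_A^2\le m2^{g-1}\pi_1\pi_l=O(m\sigma^2/\sqrt l).
$$

Hence $(F-F_m)/\sigma$ converges in $L^2$ to $\sum_{A\cap[m]\ne\emptyset}a_Ah_{|A|}(Z_A)$. As $m\to\infty$, both this sum and $\mathbb E_{[m]}M$ tend to M. Therefore

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\|W-\mathbb E_{[m]}M-F_m/\sigma\|=0. \tag{19}
$$

If h and v are bounded, Lemma 4 applies to $F_m/\sigma$. The sets $U_e$ are the nonempty sets $S\setminus[m]$ and the singletons outside $[m]$. By (18), we may take $\lambda=O(m^{-1/2}+n^{-1/2})$ and $\beta=O(1)$. Thus

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\big|\mathbb Ee^{\mathrm itF_m/\sigma}-e^{-t^2\mathbb V(F_m/\sigma)/2}\big|=0. \tag{20}
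$$

By Lemma 1, truncation changes $F_m/\sigma$ arbitrarily little in $L^2$, uniformly in m and n. So (20) also holds for unbounded h and v.

The variables $\mathbb E_{[m]}M$ and $F_m$ are independent. By (19), $\mathbb V(F_m/\sigma)$ therefore tends to $1-\mathbb V(M)$ in the same iterated limit. Now (19) and (20) prove (a).

(b) By (7) and Theorem 1, (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds and (i) fails. Choose a subsequence as in (a) with $a_{\{1\}}>0$.

The limit in (a) has variance one, so it is normal by the convergence of types theorem. Cramér's theorem [8, Section XV.8] states that independent summands of a normal variable are normal, constants included. Hence M is normal, with variance at least $a_{\{1\}}^2\|u\|^2>0$.

On the other hand, the martingale differences of M are $\sum_{\max A=i}a_Ah_{|A|}(Z_A)$. By (18), they are bounded by $\Lambda a_{\{i\}}$, where Λ depends only on g and the bound on h. Also, $\sum_ia_{\{i\}}^2<\infty$. The Azuma–Hoeffding bound gives, for every m,

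$$
\log\mathbb Ee^{tM}\le\Lambda|t|\sum_{i\le m}a_{\{i\}}+\frac{\Lambda^2t^2}2\sum_{i>m}a_{\{i\}}^2 .
$$

Thus $\log\mathbb Ee^{tM}=o(t^2)$ as $t\to\infty$. This is impossible for a normal variable of positive variance. □

**Remark 2.** In (b), neither boundedness nor $\|u\|>0$ can be omitted. Every design gives a normal limit for $\Gamma=\sum_{i\in S}Z_i$ with Gaussian observations, and also for $\Gamma=v(Z_a)$.

**5.3. A hypothesis test.** The test of [9, Corollary 3] extends to all designs that meet the criterion.

**Corollary 1.** *In the setting of Theorem 2, assume (i), and let $\widehat\sigma^2$ be the unbiased variance estimator of [9, Lemma 5]. Then $(\widehat\Theta-\Theta)/\widehat\sigma\to\mathcal N(0,1)$. With $z_{1-\alpha/2}$ the standard normal quantile, rejecting $\Theta=0$ when $|\widehat\Theta|\ge z_{1-\alpha/2}\widehat\sigma$ gives a test of asymptotic level α.*

*Proof.* By [9, (13) and (14)], $\sigma^2$ is a linear combination of finitely many covariances $\tau_d^{(i)}$, $d\ge1$, which do not depend on n. The coefficient of $\tau_d^{(1)}$ is at most the total weight of the pairs with overlap d, which is at most gb. The other coefficients are $O(1/n)$. So all coefficients are $O(\sigma^2)$.

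The estimator $\widehat\sigma^2$ replaces each $\tau_d^{(i)}$ by a consistent U-statistic. Hence $\widehat\sigma^2/\sigma^2\to1$ in probability, and Slutsky's theorem applies. □

## 6. An illustration on particular designs

**6.1. Standard designs.**

**Example 1 (The designs of Fuchs and Krautenbacher).** Let g be fixed, and let $f_c^\ell$ count the ordered pairs of learning sets with overlap c. The conditions of [9, Lemma 7] are $nf_1^\ell/K^2\to g^2$ and $nf_c^\ell/K^2\to0$ for $c\ge2$.

They imply $nb\to g$, so $\sum(\pi_i-g/n)^2=o(1/n)$ and $\pi_1^2/b\to0$. By (7), the criterion holds. By (5), every fixed kernel with $\sigma_1^2>0$ is regular for these designs. Theorem 1 thus contains the Central Limit Theorem obtained there under these conditions.

**Example 2 (Equireplicate designs).** If all $\pi_i$ equal g/n, then $\rho=g/n$ and $\kappa\le8g/n$. The criterion is therefore $g/n\to0$, whatever the replication number and the intersection pattern. This covers the leave-p-out design and all Balanced Incomplete Block Designs. K-fold cross-validation has $g/n\ge1/2$ and fails the criterion.

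**Example 3 (Monte Carlo cross-validation).** Draw K learning sets independently and uniformly, and put $p=g/n$. We always have $\rho\ge b\ge\max(p,1/K)$.

The Cauchy–Schwarz inequality gives $\rho^2\le\sum\pi_i^4/(gb^2)$. Since $K\pi_i$ is binomial, $\mathbb E\pi_i^4\le C(p^4+p/K^3)$. Hence $\mathbb E\rho^2\le C(p+1/K)$.

For $g=1$, we have κ = 0. For $g\ge2$, the overlap c of two independent draws satisfies $\mathbb E\,c(c-1)\le g^2p^2$, while closeness implies $c(c-1)\ge g^2/8$. Two draws are therefore close with probability at most $8p^2$, and $\mathbb E\sqrt\kappa\le8p$.

Thus ρ + κ → 0 in probability if and only if $K\to\infty$ and $g/n\to0$. In that case, Theorem 1 applies conditionally on the design, by passing to almost surely convergent subsequences.

**6.2. Two designs with the same variance.** By [9, Theorem 1], the counts $f_c^\ell$ determine the variance for every kernel. One might expect them to decide normality as well. For growing g they do not. Chen [6] recently obtained a negative result of a similar kind for inclusion probabilities in survey sampling.

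**Theorem 3.** *Let $g\to\infty$ and $g/n\to0$. There are two sequences of designs with the same K, the same inclusion frequencies and the same counts $f_c^\ell$, such that the statements of Theorem 1 fail for the first and hold for the second.*

*Proof.* Choose integers $l\to\infty$ with $l=o(g)$ and $2lg\le n$. Both designs have $K=4l$ learning sets. Within each design, the sets and points named below are pairwise disjoint and avoid {1, 2}.

The first design uses sets $A_k$ of size $g-1$ and consists of

$$
A_k\cup\{1\},\quad A_k\cup\{2\}\qquad(1\le k\le2l).
$$

The second uses sets $B_k,B_k'$ of size $g-2$ and points $i_k,j_k$. It consists of

$$
B_k\cup\{1,i_k\},\quad B_k\cup\{1,j_k\},\quad B_k'\cup\{2,i_k\},\quad B_k'\cup\{2,j_k\}\qquad(1\le k\le l).
$$

In both designs, two observations have frequency 1/2, another $2l(g-1)$ have frequency $1/(2l)$, and the rest have frequency zero. In both, each learning set meets one other set in $g-1$ points, meets $2l-1$ sets in one point, and is disjoint from the rest. Hence the frequencies and the counts agree. Moreover, $b\sim1/(2l)$ and $\rho=O(l/g+1/l)\to0$.

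In both designs, the close pairs of distinct sets have total weight $1/(4l)\sim b/2$. In the first design, they all have symmetric difference {1, 2}, so κ → 1/4. In the second, their weight is spread evenly over the l disjoint differences $\{i_k,j_k\}$, so $\kappa\sim1/(4l)\to0$. □

The second design obeys the Central Limit Theorem for every non-degenerate loss, although two observations each belong to half of its learning sets. For growing g, a small maximal inclusion frequency is therefore not necessary either.
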